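# ASYMPTOTIC SUFFICIENTNESS WITH EXCHANGEABLE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_n)$ be an exchangeable sequence with directing measure $\mu$. Let $a_n(B)$ be the conditional probability of $\{X_{n+1}\in B\}$ given $X_1,\ldots,X_n$, and $a_n^*(B)$ the one given only the observed frequency of $B$. We study
$$D_n(B)=a_n(B)-a_n^*(B).$$
Suppose first that the state space is finite, with at least three points, each of positive $\mu$-mass a.s. Then $\sum_nD_n(B)^2<\infty$ a.s. for all $B$ if and only if the prior has no singular continuous part. In that case $\sqrt n\,D_n(B)\to0$ in probability. Otherwise, a sum rule expresses the growth of the cumulative error in terms of the prior. Next, on a general state space, suppose that some partition into three sets has a.s. positive $\mu$-masses whose joint law is not discrete. Then $n\,E|D_n(B)|\to0$ for all $B$ if and only if $\mu$ is a Dirichlet process. In this setting, therefore, the sufficientness characterization of the Dirichlet prior survives errors of order $o(1/n)$. It does not survive errors of order $1/n$.

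*2020 Mathematics Subject Classification.* 60G09, 60G25, 60G30, 62E10, 62F15.

*Key words and phrases.* Dirichlet process – Exchangeability – Predictive measure – Singular measure – Sufficientness postulate.

## 1. Introduction

In all that follows, $X=(X_n:n\ge1)$ is an exchangeable sequence with values in a standard Borel space $(S,\mathcal B)$. We write $\mu$ for its directing measure, so that $X$ is i.i.d. with law $\mu$ given $\mu$. The law of $\mu$ is the *prior*. For $B\in\mathcal B$, set
$$\mathcal G_n=\sigma(X_1,\ldots,X_n),\qquad \mathcal G_n^B=\sigma\big(I_B(X_1),\ldots,I_B(X_n)\big),\qquad \mu_n=\frac1n\sum_{t=1}^n\delta_{X_t},$$
$$a_n(B)=P(X_{n+1}\in B\mid\mathcal G_n),\qquad a_n^*(B)=P(X_{n+1}\in B\mid\mathcal G_n^B),\qquad D_n(B)=a_n(B)-a_n^*(B).$$
By exchangeability, $a_n^*(B)$ is a function of $n$ and $\mu_n(B)$. Thus $D_n(B)$ is the error made by predicting $B$ from its own frequency alone. Its $L^2$-norm is always $O(n^{-1/2})$.

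Berti, Pratelli and Rigo [3, Subsection 4.2] ask what information, besides $\mu_n(B)$, is needed to evaluate $a_n(B)$. In particular, they ask for reasonable conditions under which $\sqrt n\,D_n(B)\overset{P}{\to}0$. The extreme case $D_n\equiv0$ is Johnson's sufficientness postulate, which essentially characterizes the Dirichlet prior. This paper determines what becomes of the postulate when it is only required to hold asymptotically. No density or smoothness is assumed for the prior.

There are three main results. For the first two, suppose here that $S=\{1,\ldots,m\}$, with $m\ge3$ and $V_i=\mu\{i\}>0$ a.s. for all $i$.

The first (Theorem 8 and Corollary 9) is that
$$\sum_nD_n(B)^2<\infty\ \text{ a.s. for all }B\quad\Longleftrightarrow\quad\text{the prior has no singular continuous part.}\tag{1}$$
Either condition implies $\sqrt n\,D_n(B)\overset P\to0$ for all $B$.

The second (Theorem 4) is a sum rule, which gives the size of the cumulative error for every such prior. For instance, if the prior has exact dimension $s$ and the law of $V_i$ has exact dimension $s_i$, then
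$$\frac1{\log n}\sum_{t<n}\sum_{i=1}^m\frac{D_t\{i\}^2}{V_i}\ \overset P\longrightarrow\ \sum_{i=1}^m(1-V_i)\,s_i-s.$$

The third (Theorem 10) holds for arbitrary $S$. Suppose there is a partition $B_1,B_2,B_3$ such that the $\mu(B_i)$ are a.s. positive and their joint law is not discrete. Then
$$n\,E|D_n(B)|\to0\ \text{ for all }B\in\mathcal B\quad\Longleftrightarrow\quad\mu\text{ is a Dirichlet process.}\tag{2}$$
The rate is sharp, since $D_n(B)=O(1/n)$ under any finite mixture of Dirichlet priors.

For arbitrary $S$ we also give a sufficient condition for $\sqrt n\,D_n(B)\overset P\to0$ which involves only the set $B$ (Theorem 3). Two limitations should be noted. The equivalence (1) concerns square summability. For convergence in probability alone, our necessary condition (Corollary 5) and our sufficient conditions do not coincide. Also, when $S$ is infinite, the criterion of Theorem 8 involves $a_n-\mu_n$, and the absence of a singular continuous part is only shown to be necessary.

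## 2. Motivations

**2.1. Sufficientness postulates.** The following theorem goes back to Johnson [13] and, in this form, is due to Zabell [20].

(JZ) *Let $X$ be exchangeable with values in $\{1,\ldots,m\}$, $m\ge3$, and let every finite string have positive probability. If $a_n\{i\}$ depends only on $i$, $n$ and $\mu_n\{i\}$, then $X$ is i.i.d. or its prior is Dirichlet.*

Versions for the Dirichlet process are in [15], [16], and a related characterization by independence properties is in [8]. For other priors, and for the predictive approach in general, see [1], [9], [17]. These characterizations require exact identities. Yet an inferrer may only be willing to say that the frequency of $B$ is *nearly* all that matters in *large* samples. By (1) and (2), such a judgment is mild at one level of accuracy and forces the Dirichlet prior at another. We know of no earlier result of this type.

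**2.2. Frequencies as predictors.** For finite $S$, it is shown in [2] that $\sqrt n\,(a_n-\mu_n)\overset P\to0$ under absolutely continuous priors. A discrete part is allowed in the limit theorem [2, Corollary 4]. In [3, Corollary 8], convergence of $\sqrt n\,D_n(B)$ to 0 is tied to that of $\sqrt n\,(a_n-\mu_n)$, assuming that the $\mu(B)$ have densities. Thus absolute continuity is a hypothesis in that work. In Theorem 8, apart from atoms, it is a conclusion.

**2.3. The cost of discarding data.** Let two forecasters announce $a_n(B)$ and $a_n^*(B)$, and compare their cumulative logarithmic losses, as in the prequential approach [7]. If $0<\mu(B)<1$ a.s., Lemma 1 shows that the difference stays bounded exactly when $\sum_nD_n(B)^2<\infty$. Hence (1) tells when the total cost of forecasting each event from its own record is finite, and the sum rule tells how fast it grows otherwise.

**2.4. Sources of the methods.** The link between square summable prediction errors and absolute continuity comes from Kabanov, Liptser and Shiryaev [14]. Lemmas 1–2 and Theorem 3(ii) are variations on it. Cumulative risk is related to the prior mass of small sets in [6], [10], and estimation error to dimension in [19]. The functional in our sum rule resembles the deficit in the entropic Brascamp–Lieb inequality [5]. Lemma 7 belongs to the circle of ideas around the theorems of Steinhaus and Mackey–Weil; see [11]. Lemma 12 combines the arguments of Blum, Luby and Rubinfeld [4] and Hyers [12]. We prove the versions we need.

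## 3. Assumptions and preliminary facts

We take $X$ to be the coordinate sequence on $(S^\infty,\mathcal B^\infty,P)$. Lebesgue measure is denoted by $\lambda$, and $O_P(1)$ stands for a sequence bounded in probability.

A measurable partition $B_1,\ldots,B_m$ of $S$ is *proper* if $V_i=\mu(B_i)>0$ a.s. for all $i$. Given such a partition, $\pi$ is the law of $V=(V_1,\ldots,V_m)$ on the open simplex $\Delta$, and $\pi_i$ is the law of $V_i$. We fix a Borel partition
$$\Delta=\Delta_d\cup\Delta_{ac}\cup\Delta_{sc}$$
whose elements carry the discrete, absolutely continuous and singular continuous parts of $\pi$, relative to $(m-1)$-dimensional Lebesgue measure. We also let
$$\mathcal F_n=\sigma\big(\mathcal G_n^{B_1}\cup\ldots\cup\mathcal G_n^{B_m}\big),\qquad b_n(i)=P(X_{n+1}\in B_i\mid\mathcal F_n).$$
If the $B_i$ are singletons, then $b_n(i)=a_n(B_i)$.

A set $B$ is *proper* if the partition $B,B^c$ is. In that case, put
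$$\theta=\mu(B),\qquad\eta=\big(\mu(\cdot\mid B),\,\mu(\cdot\mid B^c)\big).$$
Let $Y=(Y_1,Y_2,\ldots)$ and $Z=(Z_1,Z_2,\ldots)$ list the successive observations falling in $B$ and in $B^c$. Given $\mu$, the sequences $(I_B(X_n))$, $Y$ and $Z$ are independent, and each is i.i.d. We call $B$ *neutral* if $\theta$ and $\eta$ are independent. Then $(I_B(X_n))$ is independent of $(Y,Z)$, so that $D_n(B)=0$ a.s. for all $n$.

If $\mathcal G_n^B\subset\mathcal H_n\subset\mathcal G_n$, then $P(X_{n+1}\in B\mid\mathcal H_n)=E\{\mu(B)\mid\mathcal H_n\}$. Since $\mu_n(B)$ is $\mathcal H_n$-measurable, for $p\ge1$ one has
$$E\big|E\{\mu(B)\mid\mathcal H_n\}-\mu(B)\big|^p\le2^p\,E|\mu_n(B)-\mu(B)|^p=O(n^{-p/2}).\tag3$$
In particular, $a_n(B_i)$, $b_n(i)$ and $a_n^*(B_i)$ converge a.s. to $V_i$, and $E\{D_n(B)^4\}=O(n^{-2})$.

We use two standard facts; see [18, Chapter VII].

(A) Let $(\xi_n)$ be adapted and conditionally centered, with finite conditional variances $s_n$. Almost surely, $\sum_n\xi_n$ converges if $\sum_ns_n<\infty$, and $\sum_{t\le n}\xi_t=o(\sum_{t\le n}s_t)$ otherwise.

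(B) Let $\alpha,\beta$ be probability measures on the $\sigma$-field generated by a refining sequence of finite partitions, and let $C_n(x)$ be the $n$-th cell containing $x$. Then $\alpha(C_n(x))/\beta(C_n(x))$ converges $\alpha$-a.s. to a limit in $(0,\infty]$. The restriction of $\alpha$ to the set where the limit is finite is the part of $\alpha$ absolutely continuous with respect to $\beta$.

For a nonnegative increasing sequence $(A_n)$, we write $L_n\simeq A_n$ if $L_n=(1+o(1))A_n+O(1)$ a.s.

**Lemma 1.** *Let $(\xi_n)$ take values in a finite set and be adapted to $(\mathcal H_n)$. Let $p_n(x)=P(\xi_{n+1}=x\mid\mathcal H_n)$, and let $q_n$ be an $\mathcal H_n$-measurable probability vector. Suppose $p_n$ and $q_n$ are strictly positive and converge a.s. to the same strictly positive limit $p$. Then*
$$\sum_{t<n}\log\frac{p_t(\xi_{t+1})}{q_t(\xi_{t+1})}\ \simeq\ \sum_{t<n}\sum_x\frac{(p_t(x)-q_t(x))^2}{2\,p(x)}.$$

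*Proof.* Let $\delta_t$ be the $t$-th term on the right. By Taylor's formula, the $t$-th term on the left has conditional mean $(1+o(1))\delta_t$ and conditional variance $O(\delta_t)$. Now apply (A). □

Given a proper partition and sequences $p=(p_t)$, $q=(q_t)$ in $(0,1)$, define
$$L_n^i(p,q)=\sum_{t<n}\Big\{I_{B_i}(X_{t+1})\log\frac{p_t}{q_t}+I_{B_i^c}(X_{t+1})\log\frac{1-p_t}{1-q_t}\Big\}.$$
As arguments of $L_n^i$, the symbols $a,b,a^*,V$ denote the sequences $a_t(B_i)$, $b_t(i)$, $a_t^*(B_i)$ and the constant sequence $V_i$.

**Lemma 2.** *Fix a proper partition with $m\ge2$. Each of the following statements holds a.s.*

(a) *Let $q_n\in(0,1)$ be $\mathcal F_n$-measurable with $q_n\to V_i$ a.s. If $\sum_n(a_n(B_i)-q_n)^2<\infty$, then $\sum_n(b_n(i)-q_n)^2<\infty$.*

(b) *$\sum_n\sum_i(b_n(i)-\mu_n(B_i))^2<\infty$ if and only if $V\in\Delta_{ac}$.*

(c) *For fixed $B\in\mathcal B$, one has $\sum_nD_n(B)^2<\infty$ whenever $\mu(B)$ is an atom of its own law.*

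*Proof.* (a) Apply Lemma 1 to the three terms of $L_n^i(a,q)=L_n^i(a,b)+L_n^i(b,q)$. The left side is bounded and $L_n^i(a,b)$ is bounded below. Hence $L_n^i(b,q)$ is bounded above.

(b) Let $Q$ be the law of the sequence of cell labels when $V$ is uniform on $\Delta$. Its predictive probabilities $(1+n\mu_n(B_i))/(m+n)$ differ from $\mu_n(B_i)$ by $O(1/n)$. By Lemma 1, the series converges if and only if the likelihood ratios of $P$ to $Q$ on $\mathcal F_n$ stay bounded. On $\sigma(\bigcup_n\mathcal F_n)$, the part of $P$ absolutely continuous with respect to $Q$ is $P(\cdot\cap\{V\in\Delta_{ac}\})$. Thus (B) gives the claim.

(c) Let $F=\{\mu(B)=v\}$ have positive probability. Take $\mathcal H_n=\mathcal G_n$ or $\mathcal H_n=\mathcal G_n^B$, and put $h_n=P(F\mid\mathcal H_n)$ and $p_n=P(X_{n+1}\in B\mid\mathcal H_n)$. Then
$$h_n(v-p_n)=E\big\{(h_{n+1}-h_n)(I_B(X_{n+1})-p_n)\mid\mathcal H_n\big\}.$$
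Hence $\sum_nE\{h_n^2(v-p_n)^2\}\le\sum_nE\{(h_{n+1}-h_n)^2\}\le1$. Since $h_n\to1$ on $F$, both $a_n(B)-v$ and $a_n^*(B)-v$ are square summable on $F$. □

## 4. Results

We begin with one event, and then turn to the constraints which arise when three or more events are predicted at once.

### 4.1. A single event

**Theorem 3.** *Let $B$ be proper.*

(i) *If $\sum_nD_n(B)^2<\infty$ a.s., then $n\,E\{D_n(B)^2\}\to0$.*

(ii) *If the law of $(\theta,\eta)$ is absolutely continuous with respect to the product of its marginals, then $\sum_nD_n(B)^2<\infty$ a.s.*

*Proof.* We drop $B$ from the notation.

(i) Let $e_n=E\{(\theta-a_n)^2\}$ and $e_n^*=E\{(\theta-a_n^*)^2\}$. Then $E(D_n^2)=e_n^*-e_n$, and $e_n$ decreases. With $v_n=\operatorname{var}(\theta\mid\mathcal G_n^B)$, Bayes' formula gives
$$a_{n+1}^*-a_n^*=\frac{v_n\,(I_B(X_{n+1})-a_n^*)}{a_n^*(1-a_n^*)}.$$
Moreover, $v_n\le E\{(\theta-\mu_n)^2\mid\mathcal G_n^B\}$ and $E\{\theta(1-\theta)\mid\mathcal G_n^B\}\le a_n^*(1-a_n^*)$. By the Cauchy–Schwarz inequality and the formula for the fourth binomial moment,
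$$e_n^*-e_{n+1}^*=E\Big\{\frac{v_n^2}{a_n^*(1-a_n^*)}\Big\}\le E\Big\{\frac{(\theta-\mu_n)^4}{\theta(1-\theta)}\Big\}\le\frac1{n^2}.$$
Fix $\epsilon\in(0,1)$. For $n\le k\le(1+\epsilon)n$, it follows that $E(D_n^2)\le E(D_k^2)+\epsilon/n$. Averaging over $k$,
$$n\,E(D_n^2)\le\epsilon+\frac1\epsilon\,E\Big\{\sum_{k=n}^{2n}D_k^2\Big\}.$$
The last sum tends to 0 a.s. and is bounded in $L^2$ by (3). So its mean tends to 0.

(ii) Let $Q$ be the exchangeable law under which $\theta$ and $\eta$ are independent, with the same marginals as under $P$. Then $P\ll Q$ and $Q(X_{n+1}\in B\mid\mathcal G_n)=a_n^*$. Let $f_n$ be the density of $P$ with respect to $Q$ on $\mathcal G_n$. Applying Cauchy–Schwarz on $\{X_{n+1}\in B\}$ and on its complement,
$$E_Q\big(\sqrt{f_{n+1}}\mid\mathcal G_n\big)\le\sqrt{f_n}\,\Big(\sqrt{a_na_n^*}+\sqrt{(1-a_n)(1-a_n^*)}\Big)\le\sqrt{f_n}\,\big(1-D_n^2/2\big).$$
Thus $E_Q\{\sum_n\sqrt{f_n}\,D_n^2\}\le2$. It remains to note that $\lim_nf_n>0$, $P$-a.s. □

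The condition in (ii) puts no restriction on the law of $\mu(B)$. It holds, for instance, if $\theta$ and $\eta$ have finite mutual information.

### 4.2. A sum rule

Fix a proper partition with $m\ge3$. For $4^j\le n<4^{j+1}$, let $H_n(x)$ be the half-open dyadic interval of length $2^{-j}$ containing $x$. For $v\in\Delta$ and $1\le k\le m$, define
$$C_{n,k}(v)=\{u\in\Delta:u_i\in H_n(v_i)\text{ for all }i\ne k\},\qquad K_{n,k}(v)=\log\frac{\pi(C_{n,k}(v))}{\prod_{i\ne k}\pi_i(H_n(v_i))}.$$
Thus $K_{n,k}$ measures, at resolution $n^{-1/2}$, how far the prior is from making $(V_i:i\neq k)$ independent. Let
$$K_n=\sum_{k=1}^mV_k\,K_{n,k}(V),\qquad A_n=\sum_{t<n}\sum_{i=1}^m\frac{(b_t(i)-a_t^*(B_i))^2}{2V_i}.$$

**Theorem 4.** *For every proper partition with $m\ge3$,*
$$K_n=(1+o(1))\,A_n+O_P(1),$$
*where the $o(1)$ term tends to 0 a.s.*

*Proof.* Let
$$L_n=\sum_{t<n}\sum_iI_{B_i}(X_{t+1})\log\frac{V_i}{b_t(i)}.$$
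We first show that $L_n-\sum_i(1-V_i)L_n^i(V,b)$ converges a.s. Write $d_i=b_t(i)-V_i$ and $x_i=I_{B_i}(X_{t+1})$. The $t$-th increment of this sequence is
$$\sum_i\Big\{-V_i\,x_i\log\Big(1+\frac{d_i}{V_i}\Big)+(1-V_i)(1-x_i)\log\Big(1-\frac{d_i}{1-V_i}\Big)\Big\}$$
$$=-\sum_id_i+\sum_i\frac{d_i^2\,(x_i-V_i)}{2V_i(1-V_i)}+O\Big(\sum_i|d_i|^3\Big).$$
The first term is 0. By (3), the third is a.s. summable in $t$. The second is centered given $\sigma(V)\vee\mathcal F_t$, and its conditional variances are a.s. summable, again by (3). Hence (A) gives the convergence.

Next, $L_n^i(V,a^*)=L_n^i(V,b)+L_n^i(b,a^*)$, and Lemma 1 yields $\sum_i(1-V_i)L_n^i(b,a^*)\simeq A_n$. Since $1-V_i=\sum_{k\ne i}V_k$, we obtain
$$\sum_kV_k\Big\{\sum_{i\ne k}L_n^i(V,a^*)-L_n\Big\}\simeq A_n.\tag4$$

It remains to express these log-likelihood ratios through the prior. Fix $k$, and let $C_n=C_{n,k}(V)$ and $\Pi_n(\cdot)=P(V\in\cdot\mid\mathcal F_n)$. By Bayes' formula,
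$$\Pi_n(C_n)=e^{L_n}\int_{C_n}\prod_i(u_i/V_i)^{n\mu_n(B_i)}\,\pi(du).$$
For $u\in C_n$, one has $\max_i|u_i-V_i|\le2m/\sqrt n$. Therefore, uniformly on $C_n$, the logarithm of the integrand is
$$n\sum_i\frac{(\mu_n(B_i)-V_i)(u_i-V_i)}{V_i}+O(1)=O_P(1).$$
Given $M>0$, at most $c(M)$ cells $C_{n,k}(v)$ come within $M/\sqrt n$ of the vector of frequencies, where $c(M)$ does not depend on $n$. Conditioning on $\mathcal F_n$,
$$P\big(\Pi_n(C_n)<\delta\big)\le P\Big(\sqrt n\,\max_i|\mu_n(B_i)-V_i|>M\Big)+c(M)\,\delta.$$
Hence $\log\Pi_n(C_n)=O_P(1)$, and so $L_n=-\log\pi(C_n)+O_P(1)$. The same argument for the partition $B_i,B_i^c$ gives $L_n^i(V,a^*)=-\log\pi_i(H_n(V_i))+O_P(1)$. Thus the expression in braces in (4) equals $K_{n,k}(V)+O_P(1)$. □

A measure $\nu$ has *exact dimension* $s$ if $\log\nu\{y:|y-x|\le\epsilon\}/\log\epsilon\to s$ as $\epsilon\to0$, for $\nu$-almost all $x$. As is well known, dyadic cubes may replace balls in this definition.

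**Corollary 5.** *Fix a proper partition with $m\ge3$. If $\sqrt n\,D_n(B_i)\overset P\to0$ for all $i$, then $K_n/\log n\overset P\to0$. Further, whenever $\pi,\pi_1,\ldots,\pi_m$ have exact dimensions $s,s_1,\ldots,s_m$, both $2K_n/\log n$ and $2A_n/\log n$ converge in probability to*
$$\sum_i(1-V_i)\,s_i-s.$$

*Proof.* By (3), $nD_n(B_i)^2$ is uniformly integrable. Under the first hypothesis, therefore,
$$E\{(b_n(i)-a_n^*(B_i))^2\}\le E\{D_n(B_i)^2\}=o(1/n),$$
so that $A_n/\log n\overset P\to0$. Under the second, $2K_{n,k}(V)/\log n\to\sum_{i\ne k}s_i-s$ a.s. In both cases, apply Theorem 4. □

**Example 6.** If every $V_i$ has a density and $\pi$ has exact dimension $s$, the limit is $m-1-s$, the codimension of $\pi$. In [3, Example 9] there are disjoint sets $B,C$ such that $\mu(B)=\mu(C)$ and this variable has a density. For the partition $B,C,(B\cup C)^c$, the codimension is 1. This accounts for the failure of $\sqrt n\,D_n\overset P\to0$ found there.

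### 4.3. Square summable errors

By Theorem 4, a bounded cumulative error forces any $m-1$ of the $V_i$ to be independent up to an absolutely continuous change of measure. Since the $V_i$ add up to 1, this is a severe restriction.

**Lemma 7.** *Let $m\ge3$ and let $U=(U_1,\ldots,U_m)$ be a real random vector with $\sum_iU_i=1$. Suppose that, for each $k$, the law of $(U_i:i\ne k)$ is absolutely continuous with respect to a product of probability measures on $\mathbb R$. Then the law of $U$ has no singular continuous part, relative to Lebesgue measure on the hyperplane.*

*Proof.* Let $\sigma_i$ be the law of $U_i$. A law dominated by a product measure is dominated by the product of its marginals. So the dominating measure can be taken to be $\bigotimes_{i\ne k}\sigma_i$. In this proof, $\|\cdot\|$ is the total variation norm, with mutually singular probabilities at distance 2, and $\tau_t$ is translation by $t$.

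*Step 1.* Call a class $\mathcal R$ of finite measures on $\mathbb R$ a *band* if it is closed under translations, reflection, countable sums of finite total mass, and passage from $\nu$ to any finite $\nu'\ll\nu$. Given a band, choose a Borel set $F_i$ of maximal $\sigma_i$-measure such that $\sigma_i|_{F_i}\in\mathcal R$. Every $\nu\in\mathcal R$ with $\nu\ll\sigma_i$ is then concentrated on $F_i$. We claim that
$$\{U_i\in F_i\}=\{U_j\in F_j\}\quad\text{a.s. for all }i\ne j.\tag5$$
Condition on the other $m-2$ coordinates. Almost surely, the conditional laws $\nu_i,\nu_j$ of $U_i,U_j$ satisfy $\nu_i\ll\sigma_i$ and $\nu_j\ll\sigma_j$, while $U_j=c-U_i$ for a constant $c$. The image of $\nu_i|_{F_i}$ under $x\mapsto c-x$ belongs to $\mathcal R$ and is dominated by $\nu_j$. So it is concentrated on $F_j$. By symmetry, (5) follows.

*Step 2.* Let $\mathcal I$ be the intersection of the completions of $\sigma(U_1)$ and $\sigma(U_2)$. This $\sigma$-field is purely atomic. Otherwise, a fixed event of positive probability could be split, for every $N$, into $N$ equally likely events of $\mathcal I$. On that event, $(U_1,U_2)$ would lie in a union of $N$ rectangles of total $\sigma_1\otimes\sigma_2$-measure at most $1/N$. This contradicts absolute continuity.

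We shall prove that $\sigma_1$ has no singular continuous part. Conditioning on an atom of $\mathcal I$ preserves the hypothesis, so we may assume that $\mathcal I$ is trivial. By (5), any band containing a nonzero measure $\nu\ll\sigma_1$ or $\nu\ll\sigma_2$ then contains $\sigma_1$. The discrete measures form a band. Hence $\sigma_1$ is discrete or atomless, and we assume the latter.

*Step 3.* Condition on $(U_1,U_4,\ldots,U_m)=(x,y)$, where $y$ is absent if $m=3$. Almost surely, the conditional laws of $U_2$ and $U_3$ are absolutely continuous with respect to $\sigma_2$ and $\sigma_3$. By Fubini's theorem, we can fix $y$ so that this holds for a set of $x$ of positive $\sigma_1$-measure.

For such $x$, let $\nu_x$ be the conditional law of $U_2$. Then $\nu_x\ll\sigma_2$. Also, $\tau_x\nu_x$ is the conditional law of $U_1+U_2$, so it is absolutely continuous with respect to a fixed reflection of $\sigma_3$. The maps $x\mapsto\nu_x$ and $x\mapsto\tau_x\nu_x$ are thus measurable with values in separable $L^1$-spaces. By Lusin's theorem, both are norm continuous on a compact set $C$ with $\sigma_1(C)>0$.

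Let $t_j=x_j-x_j'\to0$, with $x_j,x_j'\in C$. Along a subsequence, $x_j$ and $x_j'$ tend to some $x\in C$, and
$$\|\tau_{t_j}\nu_x-\nu_x\|\le\|\nu_x-\nu_{x_j}\|+\|\tau_{x_j}\nu_{x_j}-\tau_{x_j'}\nu_{x_j'}\|+\|\nu_{x_j'}-\nu_x\|\to0.$$
The measures $\nu$ with $\|\tau_{t_j}\nu-\nu\|\to0$ along this subsequence form a band. For closure under absolute continuity, approximate the density by continuous functions with compact support and use $t_j\to0$. This band contains $\nu_x$, hence $\sigma_1$, hence $\kappa=\sigma_1(\cdot\mid C)$. Since $(t_j)$ was arbitrary,
$$\|\tau_t\sigma_1-\sigma_1\|+\|\tau_t\kappa-\kappa\|\to0\quad\text{as }t\to0\text{ within }C-C.\tag6$$

Choose $r>0$ so that $\|\tau_t\kappa-\kappa\|<1$ on $T=(C-C)\cap[-r,r]$. If $s,t\in T$, then $\|\tau_{s+t}\kappa-\kappa\|<2$, so $C$ meets $C+s+t$. Therefore
$$(T+T)\cap[-r,r]\subset T.$$
The set $T$ is closed and symmetric. It contains arbitrarily small positive numbers, because $C$ is compact and infinite. Hence $T=[-r,r]$. By (6), $\sigma_1$ is the norm limit of its convolutions with uniform laws on shrinking intervals. Thus $\sigma_1\ll\lambda$.

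*Step 4.* Return to the original $U$. By symmetry, no $\sigma_i$ has a singular continuous part. By (5) for the band of discrete measures, a.s. either every $U_i$ is an atom of $\sigma_i$ or none is. On the first event, $U$ takes countably many values. On the second, the law of $(U_1,\ldots,U_{m-1})$ is dominated by a product of absolutely continuous measures. □

**Theorem 8.** *Let $B_1,\ldots,B_m$ be a proper partition with $m\ge3$. Up to null sets,*
$$\Big\{\sum_n\sum_iD_n(B_i)^2<\infty\Big\}=\{V\in\Delta_d\}\cup\Big\{\sum_n\sum_i\big(a_n(B_i)-\mu_n(B_i)\big)^2<\infty\Big\},$$
*and this event is contained in $\{V\notin\Delta_{sc}\}$.*

*Proof.* Call $F$ the event on the left and $F'$ the last event on the right. By Lemma 2(a), $\sup_nA_n<\infty$ a.s. on $F$. By Theorem 4, $K_nI_F=O_P(1)$. By (B), each $K_{n,k}(V)$ converges a.s. to a limit in $(-\infty,\infty]$. Since all $V_k$ are positive, all these limits are finite a.s. on $F$.

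Let $\Gamma\subset\Delta$ be the set where all the limits are finite. By (B) again, if $\pi(\Gamma)>0$, the conditional law of $V$ given $V\in\Gamma$ satisfies the hypothesis of Lemma 7. Hence $\pi(\Gamma\cap\Delta_{sc})=0$, and $F\subset\{V\notin\Delta_{sc}\}$ a.s.

By Lemma 2(c), $\{V\in\Delta_d\}\subset F$ a.s. By Lemma 2(a) with $q_n=(1+n\mu_n(B_i))/(n+2)$, followed by Lemma 2(b), $F'\subset\{V\in\Delta_{ac}\}$ a.s.

Finally, on $\{V\in\Delta_{ac}\}$, each $V_i$ a.s. avoids the $\lambda$-null set carrying the singular part of $\pi_i$. Lemma 2(b), applied to $B_i,B_i^c$, gives $\sum_n(a_n^*(B_i)-\mu_n(B_i))^2<\infty$ there. So $F$ and $F'$ agree a.s. on $\{V\in\Delta_{ac}\}$. □

Thus, outside the atoms of $\pi$, the frequencies are asymptotically sufficient only when they are themselves asymptotically the predictions.

**Corollary 9.** *Let $S$ be finite with at least three points, and let $\mu\{x\}>0$ a.s. for all $x\in S$. The following are equivalent:*

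(i) *$\sum_nD_n\{x\}^2<\infty$ a.s. for all $x\in S$;*

(ii) *$\sum_nD_n(B)^2<\infty$ a.s. for all $B\subset S$;*

(iii) *the prior has no singular continuous part.*

*They imply $\sqrt n\,D_n(B)\to0$ in $L^2$ for all $B\subset S$.*

*Proof.* Use the partition into singletons. Theorem 8 gives (i) ⇒ (iii), and (ii) ⇒ (i) is trivial. Assume (iii) and let $B\ne\emptyset,S$. On $\{V\in\Delta_d\}$, apply Lemma 2(c). On $\{V\in\Delta_{ac}\}$, both $a_n(B)-\mu_n(B)$ and $a_n^*(B)-\mu_n(B)$ are square summable, by Lemma 2(b) as above. This proves (ii). The last assertion is Theorem 3(i). □

### 4.4. Errors smaller than $1/n$

Recall that $\mu$ is a Dirichlet process if and only if, for some $c>0$,
$$a_n(B)=\frac{c\,P(X_1\in B)+n\,\mu_n(B)}{c+n}\quad\text{a.s. for all }n\tag7$$
and all $B\in\mathcal B$.

**Theorem 10.** *Let $B_1,B_2,B_3$ be a proper partition such that $\pi$ is not discrete.*

(i) *One has $n\,E|D_n(B_i)|\to0$ for $i=1,2,3$ if and only if (7) holds for $B_1,B_2,B_3$, with a common $c>0$.*

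(ii) *One has $n\,E|D_n(B)|\to0$ for all $B\in\mathcal B$ if and only if $\mu$ is a Dirichlet process.*

Say that a measure is *thick* at a point if it dominates a positive multiple of Lebesgue measure near that point. Lemma 11 obtains independence of $\theta$ and $\eta$ wherever the law of $\theta$ is thick. The difficulty is that Theorem 8 only supplies an integrable density, which might vanish on a dense open set. Lemmas 12 and 13 produce one point of thickness, and thickness is then propagated to the whole simplex.

We need two relations. Fix a proper set $B$ and an integer $n$. Put $N_n=n\mu_n(B)$ and $p_n(k)=P(N_n=k)$. Let $\alpha(k)$ be the value of $a_n^*(B)$ on $\{N_n=k\}$, and define
$$g(k)=n\,\alpha(k)-k,\qquad w(k)=\frac{k\,(n+1-k)}{n+1}\,p_{n+1}(k).$$
By exchangeability, $w(k+1)=(n-k)\,p_n(k)\,\alpha(k)$ and $w(k)=k\,p_n(k)\,(1-\alpha(k))$. Hence
$$w(k+1)-w(k)=p_n(k)\,g(k).\tag8$$

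Next, let $\psi$ be a function of $(Y_1,\ldots,Y_k,Z_1,\ldots,Z_{n-k})$ with $|\psi|\le1$, and let $q(l)=E(\psi\mid N_{n+1}=l)$. Then $E(\psi\mid\mathcal G_{n+1}^B)=q(N_{n+1})$, and $\psi\,I_{\{N_n=k\}}$ is $\mathcal G_n$-measurable. Therefore
$$E\{\psi D_n(B);N_n=k\}=E\{\psi\,(I_B(X_{n+1})-\alpha(k));N_n=k\}=p_n(k)\,\alpha(k)(1-\alpha(k))\,\{q(k+1)-q(k)\}.$$
Since $\alpha(1-\alpha)\ge\frac12\min(\alpha,1-\alpha)$, we get
$$\min\{w(k),w(k+1)\}\;|q(k+1)-q(k)|\le2n\,E\{|D_n(B)|;N_n=k\}.\tag9$$

**Lemma 11.** *Let $B$ be proper and $\liminf_nn\,E|D_n(B)|=0$. If the law of $\theta$ is thick at each point of an open interval $J\subset(0,1)$, then $\theta$ and $\eta$ are independent given $\{\theta\in J\}$.*

*Proof.* Work along a subsequence on which $n\,E|D_n(B)|\to0$. Fix a compact interval $J_0\subset J$ and a function $\psi$ of finitely many terms of $Y$ and $Z$, with $|\psi|\le1$.

The function $x\mapsto(n+2)\binom{n+1}kx^k(1-x)^{n+1-k}$ is a probability density which concentrates near $k/n$. By thickness, $w(k)$ is therefore bounded away from 0, uniformly for $k/n\in J_0$ and large $n$. Summing (9), the oscillation of $q$ over $\{k:k/n\in J_0\}$ tends to 0. Along a further subsequence, $q$ tends uniformly on this set to a constant $q_0$. For continuous $\phi$ supported by $J_0$,
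$$E\{\psi\,\phi(\theta)\}=\lim_nE\{q(N_{n+1})\,\phi(N_{n+1}/n)\}=q_0\,E\{\phi(\theta)\}.$$
Since $J_0$ is arbitrary, $E(\psi\mid\theta)$ is a.s. constant on $\{\theta\in J\}$. Thus $\theta$ is independent of $(Y,Z)$ given $\{\theta\in J\}$. Finally, $\eta$ is a.s. a function of $(Y,Z)$. □

**Lemma 12.** *Let $R\ge1$ be an integer and $\Lambda_j=\{x\in\mathbb Z:|x|\le jR\}$. Suppose $f_1,f_2,f_3:\mathbb Z\to\mathbb R$ satisfy*
$$|f_1(x)+f_2(y)+f_3(-x-y)|\le1$$
*for all but at most $R^2/100$ pairs $(x,y)\in\Lambda_9^2$. Then there are affine functions $\ell_i$ such that $\ell_1(x)+\ell_2(y)+\ell_3(-x-y)\equiv0$ and, for each $i$, $|f_i-\ell_i|\le132$ at all but at most $R/25$ points of $\Lambda_1$.*

*Proof.* Put $\delta=1/100$ and call the exceptional pairs bad. Fix $h\in\Lambda_4$. Comparing the pairs $(x+h,y)$ and $(x,y+h)$, we get
$$\big|\{f_1(x+h)-f_1(x)\}-\{f_2(y+h)-f_2(y)\}\big|\le2$$
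for all but at most $2\delta R^2$ pairs in $\Lambda_5^2$. Choosing the best $y$, we find $\phi(h)$ such that
$$|f_1(x+h)-f_1(x)-\phi(h)|\le2\quad\text{for all but at most }\delta R\text{ points }x\in\Lambda_5.\tag{10}$$
If $h,h',h+h'\in\Lambda_4$, some $x\in\Lambda_1$ makes the inequality in (10) valid for $(x,h)$, $(x+h,h')$ and $(x,h+h')$. So $|\phi(h+h')-\phi(h)-\phi(h')|\le6$.

Let $s=\phi(4R)/(4R)$ and $\phi_0(h)=\phi(h)-sh$. Let $M$ be the maximum of $|\phi_0|$ on $\{0,\ldots,4R\}$. Replacing a maximizer $h$ by $4R-h$ if necessary, we find $0\le h\le2R$ with $|\phi_0(h)|\ge M-6$. Then $M\ge|\phi_0(2h)|\ge2M-18$, so $M\le18$. As $|\phi_0(0)|\le6$, it follows that $|\phi_0|\le30$ on $\Lambda_4$.

By (10), $|f_1(x')-f_1(x)-s(x'-x)|\le32$ for all but at most $9\delta R^2$ pairs in $\Lambda_2^2$. Choosing the best $x$, we obtain $\ell_1$, of slope $s$, such that $|f_1-\ell_1|\le32$ on $\Lambda_2$ outside at most $3\delta R$ points.

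There are $y_0,z_0\in\Lambda_1$ such that each of the lines $y=y_0$ and $x+y=-z_0$ contains at most $\delta R$ bad pairs. Using the hypothesis along these lines, we obtain $\ell_3$ and $\ell_2$, of slope $s$, such that $|f_i-\ell_i|\le33$ on $\Lambda_1$ outside at most $4\delta R$ points.

The sum $\ell_1(x)+\ell_2(y)+\ell_3(-x-y)$ is constant. More than $3R^2$ triples in $\Lambda_1^3$ have sum 0, and fewer than $R^2$ involve an exception. So the constant is at most 99 in modulus. Subtract it from $\ell_3$. □

**Lemma 13.** *Let $B_1,B_2,B_3$ be a proper partition with $\pi(\Delta_{ac})>0$, and let $\epsilon_n=n\sum_iE|D_n(B_i)|$. If $\liminf_n\epsilon_n=0$, then some $\pi_i$ is thick at some point of $(0,1)$.*

*Proof.* Throughout the proof, $n$ is large and runs along a subsequence on which $\epsilon_n\to0$.

We use the following elementary fact for $d=1,2$. Let $f$ be integrable on the $d$-dimensional simplex, parametrized by its first $d$ coordinates, and let $M_n(k\mid v)$ be the multinomial probabilities. Then
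$$\sum_k\Big|\int M_n(k\mid v)f(v)\,dv-\int_{\{v:\lfloor nv_i\rfloor=k_i,\ i\le d\}}f(v)\,dv\Big|\to0.\tag{11}$$
Indeed, if $f$ is continuous with compact support, both integrals equal $n^{-d}(f(k/n)+o(1))$ uniformly in $k$. The general case follows because both define contractions from $L^1$ to $\ell^1$.

*Step 1: an approximate Cauchy equation.* Let $N_n^i$ and $g_i$ be the quantities $N_n$ and $g$ associated with $B_i$. Since $\sum_ia_n(B_i)=1$,
$$G:=\sum_ig_i(N_n^i)=-n\sum_iD_n(B_i),\qquad\text{so that}\quad E|G|\le\epsilon_n.$$
Let $u$ be the density of the absolutely continuous part of $\pi$ with respect to $dv_1dv_2$. This area measure is invariant under permutations of the three coordinates. Choose $c>0$ and a density point $\bar v\in\Delta$ of $\{u>c\}$. Choose $r>0$ so that the square $\{|v_i-\bar v_i|\le10r,\ i=1,2\}$ lies in $\Delta$ and meets $\{u\le c\}$ in area at most $r^2/400$. Let $R=\lfloor rn\rfloor$, and take integers $\bar k_i=n\bar v_i+O(1)$ with sum $n$.

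Consider the count vectors $k$ with $|k_i-\bar k_i|\le9R$ for $i=1,2$. For all but at most $r^2n^2/200$ of them, $u>c$ on at least half of the corresponding cell in (11). After discarding $o(n^2)$ more, each has probability at least $c/(4n^2)$. Since $E|G|\to0$, only $o(n^2)$ of those remaining have $|\sum_ig_i(k_i)|>1$.

So Lemma 12 applies to $f_i=g_i(\bar k_i+\cdot)$. Translating back, we obtain affine functions $\ell_i$, depending on $n$, such that $\sum_i\ell_i(k_i)=0$ whenever $\sum_ik_i=n$, and
$$|g_i(k)-\ell_i(k)|\le132\quad\text{for all but at most }R/25\text{ integers }k\text{ with }|k-\bar k_i|\le R.\tag{12}$$
Some $\ell_i(\bar k_i)$ is nonnegative, and then $\ell_i\ge0$ on one side of $\bar k_i$. Passing to a subsequence and relabeling, we may assume that $i=1$ and that the side does not depend on $n$. Let $J$ be the open interval of length $r/4$ adjacent to $\bar v_1$ on that side. From now on, $p_n,\alpha,w,Z$ refer to $B=B_1$.

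*Step 2: a starting point.* Let $W=(\bar v_2-r/2,\bar v_2+r/2)$. In the coordinates $s=v_1$ and $z=v_2/(v_2+v_3)$, the density $u$ becomes $\tilde u(s,z)=(1-s)\,u(s,(1-s)z)$.

The rectangle $J\times W$ has area $r^2/4$ and lies within $r$ of $\bar v$ in all three coordinates. Hence a set of $x\in J$ of positive measure satisfies
$$\lambda\{y\in W:u(x,y)>c\}\ge r/2.\tag{13}$$
Fix such an $x$ which is a Lebesgue point of the $L^1(0,1)$-valued map $s\mapsto\tilde u(s,\cdot)$ and satisfies $\sup_{t>0}\pi_1[x-t,x+t]/t<\infty$. Both requirements hold $\lambda$-a.e.

Let $k_0=\lfloor nx\rfloor$. By Stirling's formula and Pinsker's inequality, the probability density
$$\beta_n(s)=(n+2)\binom{n+1}{k_0}s^{k_0}(1-s)^{n+1-k_0}$$
is bounded by a constant times $\sqrt n\,e^{-n(s-x)^2}$. Consequently
$$p_{n+1}(k_0)=O(1/n)\qquad\text{and}\qquad\int\beta_n(s)\,\tilde u(s,\cdot)\,ds\to\tilde u(x,\cdot)\ \text{ in }L^1.\tag{14}$$

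Take $0<\rho<r/10$ with $[x,x+\rho]\subset J$, and let $k_0\le k\le k_0+\rho n$. Note that $\ell_1(k)\ge0$. Let $\Gamma_k$ be the set of $j\in\{0,\ldots,n-k\}$ such that
$$|g_2(j)-\ell_2(j)|\le132\quad\text{and}\quad|g_3(n-k-j)-\ell_3(n-k-j)|\le132.$$
Define
$$\psi_k=I_{\Gamma_k}\Big(\sum_{t=1}^{n-k}I_{B_2}(Z_t)\Big),\qquad q_k(l)=E(\psi_k\mid N_{n+1}^1=l).$$
Given $\mu$, the sum inside $\psi_k$ is binomial with parameters $n-k$ and $V_2/(V_2+V_3)$, and is independent of $N^1_{n+1}$. Keep only the absolutely continuous part of $\pi$, and use (14) and then (11) with $d=1$. Uniformly in $k$,
$$(n+2)\,E\{\psi_k;N_{n+1}^1=k_0\}\ge\int_WI_{\Gamma_k}\big(j(y)\big)\,u(x,y)\,dy-o(1),\qquad j(y)=\Big\lfloor\frac{(n-k)\,y}{1-x}\Big\rfloor.$$

For $y\in W$, one has $|j(y)/n-y|\le\rho+2/n$. So $j(y)$ and $n-k-j(y)$ are within $R$ of $\bar k_2$ and $\bar k_3$, respectively. By (12), at most $2R/25$ of the values $j(y)$ lie outside $\Gamma_k$. Each value corresponds to an interval of length $(1-x)/(n-k)\le1.1/n$, because $1-x>9r$. Together these intervals have length at most $r/10$. By (13), the integral is at least $2cr/5$.

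In view of the first part of (14), there is $\gamma>0$, not depending on $n$, $k$ or $\rho$, such that for large $n$
$$w(k_0)\ge2\gamma\qquad\text{and}\qquad q_k(k_0)\ge2\gamma.$$
Since $\pi_1\{x\}=0$, we can now fix $\rho$ so small that $264\,\pi_1[x,x+\rho]<\gamma/2$.

*Step 3: induction.* We show that $w(k)\ge\gamma$ for $k_0\le k\le k_0+\rho n$. Suppose $w(l)\ge\gamma$ for $k_0\le l\le k$. The variable $\psi_k$ depends only on $Z_1,\ldots,Z_{n-k}$, so (9) applies to it at each index $l<k$. Hence
$$q_k(k)\ge2\gamma-2\epsilon_n/\gamma\ge\gamma.$$
If $g_1(k)<0$, then $1-\alpha(k)>1-k/n\ge r$, and so
$$P(N_n^1=k,\ \psi_k=1)\ge p_n(k)\,(1-\alpha(k))\,q_k(k)\ge r\gamma\,p_n(k).$$
On this event $N_n^2\in\Gamma_k$, so that
$$g_1(k)\ge\ell_1(k)-264-|G|\ge-264-|G|.$$
Average this inequality over the event and use (8). This gives
$$w(k+1)-w(k)\ge-264\,p_n(k)-\frac1{r\gamma}\,E\{|G|;N_n^1=k\}.$$
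The same bound is trivial if $g_1(k)\ge0$. It holds likewise at all earlier indices. Summing,
$$w(k+1)\ge2\gamma-264\,P(k_0\le N_n^1\le k_0+\rho n)-\frac{\epsilon_n}{r\gamma}.$$
The upper limit of the probability is at most $\pi_1[x,x+\rho]$. So the right side, which does not depend on $k$, exceeds $\gamma$ for large $n$. This completes the induction.

It follows that $p_{n+1}(k)\ge\gamma/n$ for $k_0\le k\le k_0+\rho n$. Since $N_{n+1}^1/n\to V_1$ a.s., we conclude that $\pi_1\ge\gamma\lambda$ on $(x,x+\rho)$. □

*Proof of Theorem 10.* Both "if" parts are clear, for (7) gives $D_n(B)=0$. Conversely, suppose $n\,E|D_n(B_i)|\to0$ for $i=1,2,3$. By Hölder's inequality and (3),
$$E\{D_n(B_i)^2\}\le\big(E|D_n(B_i)|\big)^{2/3}\big(E\{D_n(B_i)^4\}\big)^{1/3}=O(n^{-4/3}).$$
Theorem 8 then gives $\pi(\Delta_{sc})=0$. Since $\pi$ is not discrete, $\pi(\Delta_{ac})>0$. By Lemma 13, we may assume that $\pi_1$ is thick at some $x\in(0,1)$.

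Let $O\subset\Delta$ and $O_i\subset(0,1)$ be the open sets where $\pi$ and $\pi_i$ are thick. Put
$$\zeta_1=\frac{v_2}{v_2+v_3},\qquad\zeta_2=\frac{v_1}{v_1+v_3}.$$
For $i=1,2$, the map $(v_i,\zeta_i)$ is a diffeomorphism of $\Delta$ onto $(0,1)^2$. By Lemma 11, for each component $J$ of $O_i$ there is a probability measure $\kappa$ such that
$$\pi=\pi_i\otimes\kappa\quad\text{on the strip }\{v_i\in J\},\text{ in the coordinates }(v_i,\zeta_i).\tag{15}$$

*The set $O$ is nonempty.* Apply (15) to the component of $O_1$ containing $x$. Choose $v\in\Delta$ with $v_1=x$ and $\zeta_1(v)$ in the support of $\kappa$. Near $v$, the measure $\pi$ dominates a multiple of $\lambda\otimes\kappa$. At fixed $\zeta_1$, both $v_2$ and $\zeta_2$ have nonzero derivative with respect to $v_1$. Hence the restriction of $\pi$ to any neighborhood of $v$ has images under these two functions which are thick at $v_2$ and at $\zeta_2(v)$. Thus $v_2\in O_2$, and both factors in (15) for $i=2$ are thick at the relevant points. So $v\in O$.

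*The set $O$ is all of $\Delta$.* Let $O'$ be a component of $O$ and let $i\in\{1,2\}$. The projection of $O'$ on the $i$-th coordinate lies in one component $J$ of $O_i$. By (15), $O\cap\{v_i\in J\}$ is the product of $J$ and the set where $\kappa$ is thick. Therefore $O'$ is an open rectangle in both coordinate systems.

If $O'\ne\Delta$, its boundary in $\Delta$ contains a segment lying both on a level line of $v_1$ or $\zeta_1$ and on a level line of $v_2$ or $\zeta_2$. This is impossible. Among lines meeting $\Delta$, the level lines of $v_1$ and $v_2$ have different directions and contain no vertex of the simplex, while those of $\zeta_i$ contain vertex $i$ and no other. Hence $O=\Delta$.

Now $O_i=(0,1)$ for $i=1,2,3$. By Lemma 11, each $B_i$ is neutral, so $a_n(B_i)=b_n(i)=a_n^*(B_i)$ a.s. Apply (JZ) to the sequence of cell labels. Since $\pi$ is not a point mass, it is a Dirichlet law with parameters $c_1,c_2,c_3>0$. This proves (i), with $c=c_1+c_2+c_3$.

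To prove (ii), assume $n\,E|D_n(B)|\to0$ for all $B$. By additivity and symmetry, it suffices to prove (7) for $B\subset B_1$. Let $\chi=\mu(B\mid B_1)$.

Since $B_1$ is neutral, the conditional law of $\chi$ given $V$ is a function of $\zeta_1(V)$. Since $B_2$ is neutral, it is also a function of $\zeta_2(V)$. The pair $(\zeta_1(V),\zeta_2(V))$ has a positive density on $(0,1)^2$, so this conditional law is a.s. constant. Thus $\chi$ is independent of $V$.

The set $C=B\cup B_2$ is proper and $\mu(C)=\chi V_1+V_2$. Since $V$ has a positive continuous density and is independent of $\chi$, the law of $\mu(C)$ is thick at every point of $(0,1)$. By Lemma 11, $C$ is neutral. Hence $a_n(C)=h_n(n\mu_n(C))$ a.s., for some function $h_n$.

To identify $h_n(j)$, condition on $F=\{N_n^1=0,\ N_n^2=j\}$. This event has positive probability, and $n\mu_n(C)=j$ on it. Therefore
$$h_n(j)=E(\chi V_1+V_2\mid F)=\frac{c_1E(\chi)+c_2+j}{c+n}=\frac{c\,P(X_1\in C)+j}{c+n}.$$
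So (7) holds for $C$. Subtracting (7) for $B_2$, it holds for $B$. □

We close with three comments on the scope of Theorem 10.

- The rate cannot be weakened to $O(1/n)$. Let the prior be a finite mixture of Dirichlet priors with total masses at most $c$. Then $a_n$ is a convex combination of rules of the form (7). Hence $|a_n(B)-\mu_n(B)|\le c/n$, and $|D_n(B)|\le2c/n$ for every $B$.

- Three cells and a non-discrete law are both needed. If $S$ has two points, $D_n\equiv0$ under every prior. If the prior has finite support, $\mu(B)$ can be recovered from $\mu_n(B)$ with exponentially small probability of error, so $E|D_n(B)|$ decays exponentially.

- Convergence along the full sequence was used only to show that $\pi(\Delta_{ac})>0$. Thus, if some proper partition into three sets has $\pi(\Delta_{ac})>0$, there is a dichotomy. Either $\mu$ is a Dirichlet process and $D_n\equiv0$, or
$$\liminf_n\ n\,\sup_{B\in\mathcal B}E|D_n(B)|>0.$$
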